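# A universal forecaster behind quadratic shrinkage for large covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives nonlinear shrinkage an optimality theory that holds for every data sequence. From the smoothed Stein shrinker of Ledoit and Wolf (2022) we build a density forecast for the next $p$-dimensional observation, explicit up to normalization. On any sequence of length $n$, its cumulative logarithmic loss exceeds that of any rotation-invariant Gaussian mixture by at most $n\sqrt p$ times a polylogarithmic factor. The same holds against the exact minimax strategy for any bounded rotation-invariant class of covariance matrices. The competitors' eigenvalues must exceed a known floor, which, like the size of the data, enters only through logarithms. If $p/n\to c\in(0,1)$ and the eigenvalues range over a fixed interval, our forecaster attains the minimax regret with the exact leading constant, whereas no prior and no zero-mean Gaussian plug-in rule does. The curvature of the forecast at the origin is a smoothed version of Stein's estimator. When $c\neq1$ and the smoothed sample spectrum has a regular limit, its covariance matrix is asymptotically the quadratic-inverse shrinkage estimator.

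*Keywords:* Individual sequences; large-dimensional asymptotics; logarithmic energy; minimax regret; Stein shrinkage

## 1. Introduction

A covariance matrix is usually estimated in order to say something about the next observation. When the dimension is comparable to the sample size, the standard tool is nonlinear shrinkage of the sample eigenvalues. It is routinely applied to data, such as asset returns, that are neither independent nor identically distributed.

Its justifications, however, come from sampling models. Stein (1975, 1986) used an unbiased risk estimate for Wishart matrices. Ledoit and Péché (2011) and Ledoit and Wolf (2018, 2020) used the Marčenko–Pastur equation. Recent extensions, such as Bodnar, Derumigny and Parolya (2026) and Xie and Johnstone (2026), also work within random matrix models. Ledoit and Wolf (2022) connected the two approaches. They showed that one function, a smoothed attraction between eigenvalues which they compared to gravitation, yields both Stein's formula and their quadratic-inverse shrinkage (QIS) formula. They closed by suggesting that the connection has a deeper explanation.

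We offer one that needs no sampling model. The attraction has a potential, the logarithmic energy of the eigenvalues. We forecast the next observation by a density that decays exponentially in the linearized energy it would add. The logarithmic losses then telescope, and their total is at most the log-volume of the set of data matrices with nearly the observed singular values, up to a small error. A regular competitor that sees only singular values cannot do appreciably better.

This solves a problem in universal prediction. The strategy with the smallest worst-case regret against a model class is the normalized maximum likelihood of Shtarkov (1987). It depends on the class and on the horizon, and each forecast requires integrating over all future data. In fixed dimension, variants of the Jeffreys mixture are the classical substitutes; see Krichevsky and Trofimov (1981), Takeuchi and Barron (1998), Xie and Barron (2000) and Grünwald (2007). We prove that for large covariance matrices this route fails: for a basic class, every prior misses the minimax regret by a constant factor. Our forecaster attains it. Moreover, it comes within $o(np)$ of the minimax regret for all rotation-invariant classes with eigenvalues in a fixed range, without knowing the class or the horizon. We know of no earlier explicit strategy with this property.

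The same density contains both formulas of Ledoit and Wolf (2022). Linear-inverse shrinkage is its curvature at the origin, and QIS is asymptotically its covariance matrix. The two differ because the density is not normal.

The closest precedent is the theorem of Orlitsky, Santhanam and Zhang (2003) that variants of the Good–Turing estimator predict the pattern of every discrete sequence almost optimally. Rotations play here the role that relabelings play there. The link between logarithmic energy and matrix volume is the basis of free entropy (Voiculescu, 1993). For its use in matrix denoising see Maillard *et al.* (2022), and for the Bayesian reading of shrinkage see Bun, Bouchaud and Potters (2017). The need to leave the model when predicting individual sequences is known in fixed dimension (Kotłowski, Grünwald and de Rooij, 2010). Our key lemma is a smoothed, finite-dimensional form of the rank-one perturbation formula of Aronszajn and Donoghue (Donoghue, 1965).

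Section 2 defines the forecaster. Section 3 states the main theorem. Section 4 shows that Bayesian and plug-in methods cannot replace it. Section 5 recovers QIS, and Section 6 concludes. Proofs are in the appendices.

## 2. Finite-sample analysis

### 2.1. General setup

Arbitrary vectors $x_1,\dots,x_n\in\mathbb R^p$ arrive one at a time and form the rows of the matrix $X$. Let $A_t:=\sum_{s\le t}x_sx_s'$. At time $t$ we write
$$m:=\min(t,p),\qquad k:=|t-p|.$$
The eigenvalues of $A_t$ are $\ell_1\ge\dots\ge\ell_p$, with eigenvectors $u_1,\dots,u_p$, so that $\ell_i=0$ for $i>m$. The symbol $\varphi_\Sigma$ denotes the $N(0,\Sigma)$ density of one observation, or of the whole sample. The norm $\|X\|$ is the Frobenius norm. Except in Appendices C and D, $C$ is an absolute constant that may change from line to line.

### 2.2. Loss function

A *forecaster* announces a density $Q_t$ for $x_{t+1}$ after seeing $x_1,\dots,x_t$. Its loss is $-\log Q(X)$, where $Q(X):=\prod_{t=0}^{n-1}Q_t(x_{t+1})$. If the data are normal and $Q_t=\varphi_{\widehat\Sigma}$, the expected excess loss in one step is $p/2$ times the Inverse Stein's loss, one of the losses for which QIS was designed.

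**Definition 2.1 (Regret).** The worst-case regret of $Q$ against a class $\mathcal K$ of covariance matrices is
$$\mathrm{Reg}_n(Q,\mathcal K):=\sup_X\ \sup_{\Sigma\in\mathcal K}\ \log\frac{\varphi_\Sigma(X)}{Q(X)}.$$

Its minimum over all forecasters is
$$\mathcal R_n(\mathcal K):=\log\int\sup_{\Sigma\in\mathcal K}\varphi_\Sigma(X)\,dX,$$
attained by $P_{\mathcal K}:=e^{-\mathcal R_n(\mathcal K)}\sup_{\Sigma\in\mathcal K}\varphi_\Sigma$ (Shtarkov, 1987).

### 2.3. Class of benchmarks

Fix a variance floor $\varepsilon>0$.

**Definition 2.2 (Benchmark).** A benchmark is a probability density $P(X)=\exp\psi(X'X)$ on $\mathbb R^{n\times p}$, where $\psi$ is a finite convex function on the positive semidefinite matrices such that
$$\psi(OAO')=\psi(A)\qquad\text{and}\qquad\psi(A+B)\ge\psi(A)-\frac{\mathsf{Tr}(B)}{2\varepsilon}$$
for all orthogonal $O$ and all positive semidefinite $A,B$.

There are two main examples. The first is $\int\varphi_\Sigma\,d\pi(\Sigma)$ for a rotation-invariant prior $\pi$ on $\{\Sigma\succeq\varepsilon I\}$; convexity follows from Hölder's inequality. This includes the oracle that knows the population eigenvalues but not the eigenvectors. The second is $P_{\mathcal K}$ for a bounded rotation-invariant class $\mathcal K\subset\{\Sigma\succeq\varepsilon I\}$.

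### 2.4. The Stein forecaster

Choose a smoothing parameter $h\in[1/p,1]$, and put $q:=e^{\mathrm ih}$ and $a_i:=\ell_i+\varepsilon$. Let $\varepsilon_t:=\varepsilon$ if $t\ge p$, and $\varepsilon_t:=\varepsilon h^4$ if $t<p$. For a candidate observation $x$, define
$$w(z):=1+x'(A_t+\varepsilon I-zI)^{-1}x,\qquad \omega:=1+x'(A_t+\varepsilon_tI)^{-1}x.$$

**Definition 2.3 (Stein Forecaster).** The Stein forecaster $f$ announces $f_t:=g_t/Z_t$, where
$$\boxed{\,g_t(x):=\omega^{-(k+1)/2}\prod_{j=1}^m\frac1{|w(qa_j)|}\,}\qquad\text{and}\qquad Z_t:=\int g_t(x)\,dx. \tag{2.1}$$

The forecast is rotation equivariant and uses the past only through $t$ and $A_t$. Given the spectral decomposition, $g_t(x)$ takes $O(p^2)$ operations to evaluate. The name is explained by the following calculation.

**Proposition 2.1.** *Let $t\ge p$ and $\lambda_i:=a_i/t$. Then $-\nabla^2\log f_t(0)=\sum_i d_i^{-1}u_iu_i'$, where*
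$$d_i^{-1}=\Big(1-\frac{p-1}t\Big)\lambda_i^{-1}+\frac pt\times2\lambda_i^{-1}\theta(\lambda_i^{-1}),\qquad \theta(s):=\frac1p\sum_{j=1}^p\mathrm{Re}\,\frac{\lambda_j^{-1}}{\lambda_j^{-1}-qs}.$$

*Proof.* Expanding (2.1) to second order in $x$ gives $d_i^{-1}=(k+1)/a_i+2\sum_j\mathrm{Re}\,(a_i-qa_j)^{-1}$. □

This has the form of the linear-inverse shrinkage formula (3.1) of Ledoit and Wolf (2022). Their shrinker has the denominator $(1-\mathrm ih)\lambda_j^{-1}-s$. Both versions smooth with a Cauchy kernel whose bandwidth is proportional to the eigenvalue, and our proof relies on this choice of theirs.

## 3. Optimality for every sequence

**Theorem 3.1.** *For all $n,p\ge1$, $h\in[1/p,1]$ and $\varepsilon>0$, every benchmark $P$, and every $X\in\mathbb R^{n\times p}$,*
$$-\log f(X)\le-\log P(X)+Cn\Big(ph+\frac{\Lambda^3}h\Big),\qquad \Lambda:=\log\Big[3np\Big(1+\frac{\|X\|^2}\varepsilon\Big)\Big]. \tag{3.1}$$

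With $h=p^{-1/2}$, the excess loss per observation and per variable is $O(\Lambda^3/\sqrt p)$. The data may be dependent, heavy-tailed, collinear or adversarial. The cases $p=n$ and $p>n$ are included.

**Corollary 3.1.** *Let $h=p^{-1/2}$.*

*(a) For every $n$, every $\tau\ge\varepsilon$ and every nonempty rotation-invariant class $\mathcal K\subset\{\varepsilon I\preceq\Sigma\preceq\tau I\}$,*
$$\mathrm{Reg}_n(f,\mathcal K)\le\mathcal R_n(\mathcal K)+Cn\sqrt p\,\log^3(3np\tau/\varepsilon).$$

*(b) Suppose the rows of $X$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\succeq\varepsilon I$. Let $Q$ be any forecaster satisfying $Q(XO)=Q(X)$ for all orthogonal $O$, possibly designed with knowledge of the eigenvalues of $\Sigma$. Then*
$$\mathbb E[-\log f(X)]\le\mathbb E[-\log Q(X)]+Cn\sqrt p\,\log^3\big[3np\big(1+n\mathsf{Tr}(\Sigma)/\varepsilon\big)\big].$$

Within the stated eigenvalue range, part (a) covers classes defined by a condition number, by a Schatten norm, by a number of factors over isotropic noise, or by a prescribed spectrum. One forecaster serves all of them.

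**Remark 3.1.** Proposition A.1 bounds $Z_t$ by a closed-form function of the past. Dividing $g_t$ by that bound gives a sub-probability density, and hence a code, for which (3.1) also holds. □

**Remark 3.2.** We do not claim that the error term is of the best possible order. It is intended for large $p$, and it is small relative to $p^2$ only when $n$ is below $p^{3/2}$, up to logarithms. □

## 4. Bayesian and plug-in alternatives

**Theorem 4.1.** *Let $p/n\to c\in(0,1)$ and $\mathcal K:=\{\tau_-I\preceq\Sigma\preceq\tau_+I\}$, with fixed $0<\tau_-<\tau_+$. Then $\mathcal R_n(\mathcal K)$ is of exact order $np$, and there is a $\delta>0$ such that the following statements hold for all large $n$.*

*(a) Every mixture $\int\varphi_\Sigma\,d\pi(\Sigma)$ has worst-case regret at least $(1+\delta)\mathcal R_n(\mathcal K)$. The prior may depend on $n$, and it need not be invariant or supported on $\mathcal K$.*

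*(b) The same lower bound holds for every forecaster that announces only zero-mean normal densities.*

*(c) The Stein forecaster with fixed $\varepsilon\le\tau_-$ and $h=p^{-1/2}$ has worst-case regret $\big(1+O(p^{-1/2}\log^3p)\big)\mathcal R_n(\mathcal K)$.*

The reason for (a) is that the least favorable sample spectrum cannot be produced by the Marčenko–Pastur equation from any population spectrum. Every Gaussian mixture therefore regards it as extremely unlikely. The Stein shrinker works from the observed spectrum and never has to explain it by a population.

Part (b) applies in particular to $N(0,\widehat\Sigma^{\mathrm{QIS}})$. The guarantee for every sequence thus belongs to the density (2.1), and not to its covariance matrix alone.

## 5. Quadratic-inverse shrinkage

We now examine a single forecast $f_n$ under large-dimensional asymptotics. Let $\lambda_j:=\ell_j/n$ be the sample eigenvalues, and set
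$$F_n:=\frac1n\sum_{j\le m}\delta_{\lambda_j},\qquad \Theta_n(z):=\int\frac\lambda{\lambda-z}\,dF_n(\lambda).$$
Let $\widehat\Sigma^{\mathrm{QIS}}:=\sum_i\widehat d_i\,u_iu_i'$ be the estimator in Equations (4.12) and (5.1) of Ledoit and Wolf (2022), before trace rescaling. In our notation,
$$\widehat d_i^{\,-1}=\frac1{\lambda_i}\left|1-\frac mn+\frac{m/n-\Theta_n\big((1+\mathrm ih)\lambda_i\big)}{1+\mathrm ih}\right|^2\quad(i\le m),\qquad \widehat d_i^{\,-1}=\Big(\frac pn-1\Big)\int\frac{dF_n(\lambda)}\lambda\quad(i>m). \tag{5.1}$$

**Assumption 5.1 (Regular Sample Spectrum).**

a. $p/n\to c\in(0,\infty)\setminus\{1\}$, $\varepsilon$ is fixed, $h\to0$, and $ph/\log^3p\to\infty$.

b. The eigenvalues $\lambda_1,\dots,\lambda_m$ stay in a compact subset of $(0,\infty)$, and $F_n$ converges weakly to a measure $F$.

c. The transform $\Theta$ of $F$ extends continuously to the closed upper half-plane, and $\Theta\ne1$ on $(0,\infty)$.

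d. $\sup\{|\Theta_n(z)-\Theta(z)|:h/2\le\arg z\le\pi\}\to0$.

These conditions concern the observed eigenvalues only. Integration by parts shows that (d) holds if the distribution functions of $F_n$ and $F$ differ uniformly by $o(h)$. Consider the usual model with i.i.d. standardized entries, four moments, and population spectra that converge and stay in a compact subset of $(0,\infty)$. There (b) and (c) hold almost surely (Bai and Yin, 1993; Silverstein, 1995; Silverstein and Choi, 1995), and so does (d) if $h$ vanishes slowly enough.

**Theorem 5.1.** *Under Assumption 5.1,*
$$\frac1p\,\mathrm{KL}\big(f_n\,\big\|\,N(0,\widehat\Sigma^{\mathrm{QIS}})\big)\to0.$$
*Consequently, the matrix $M:=(\widehat\Sigma^{\mathrm{QIS}})^{-1}\mathrm{Cov}(f_n)$ satisfies $p^{-1}\big[\mathsf{Tr}(M)-\log\det M\big]-1\to0$.*

**Remark 5.1.** The proof of Theorem 3.1 dominates $g_t$ by a weighted sum of normal densities that share the sample eigenvectors. Normalizing that sum gives a second forecaster with the same guarantee, which spreads its mass over many shrinkage functions. So Theorem 3.1 does not by itself single out one formula. Theorem 5.1 shows that (2.1) concentrates on one, and identifies it as QIS. □

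## 6. Conclusion

Linear-inverse and quadratic-inverse shrinkage describe the curvature and the asymptotic covariance of a single predictive density. On every data sequence, that density competes with all rotation-invariant Bayesian and minimax strategies above a variance floor. For eigenvalues in an interval and a concentration below one, it attains a minimax constant that no prior attains. The best error term for an explicit forecaster remains open, as does the range $n\gg p^{3/2}$.

## Appendix A. Proof of Theorem 3.1

### A.1. Cauchy smoothing of a rank-one update

Fix $t$ and the past, and let $y_i:=u_i'x$. Define $v(z):=w(z)$ if $t\ge p$, and $v(z):=(1-\varepsilon/z)w(z)$ if $t<p$. By partial fractions,
$$v(z)=1-\frac{\rho_0}z+\sum_{i\le m}\frac{\nu_i}{a_i-z}, \tag{A.1}$$
where $(\nu_i,\rho_0)=(y_i^2,0)$ if $t\ge p$, and $(\nu_i,\rho_0)=(\ell_iy_i^2/a_i,\ \varepsilon w(0))$ if $t<p$.

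Unless $v\equiv1$, the function $v$ maps the upper half-plane into itself. It is at least one on the negative axis and tends to one at infinity. Its zeros $b_l$ are therefore positive and simple, and
$$1-\frac1{v(z)}=\sum_l\frac{\sigma_lb_l}{b_l-z},\qquad\sigma_l>0. \tag{A.2}$$
Letting $z\to0$ shows that $\sum_l\sigma_l$ equals $1-1/\omega$ if $t\ge p$, and equals $1$ if $t<p$.

Put $\alpha:=h/2$ and $\zeta:=se^{\mathrm i\alpha}$ for $s\in\mathbb R$. For $a>0$, let $P_a$ be the Cauchy law with location $a\cos\alpha$ and scale $a\sin\alpha$:
$$P_a(ds)=\frac{a\sin\alpha}{\pi|\zeta-a|^2}\,ds.$$
Define $\Pi:=\sum_{j\le m}P_{a_j}$ and $\Pi_x:=\sum_l\sigma_lP_{b_l}$. Let $G:\mathbb R\to[1/2,2]$ be measurable. Theorem 3.1 needs only $G\equiv1$; the general case is used in Appendix D.

**Lemma A.1.** *The function $D(a):=\int G(s)|v(\zeta)|^{-2}P_a(ds)$ satisfies*

*(i) $\log D(a)\ge\int\log G\,dP_a-2\log|v(qa)|$;*

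*(ii) $\sum_{i\le m}\nu_iD(a_i)/a_i\le\int G\,d\Pi_x$;*

*(iii) $D(a)\le Ch^{-2}\min(1,a/\rho_0)$.*

*Proof.* (i) Poisson's formula gives $\int\log|s-u|\,P_a(ds)=\log|ae^{\mathrm i\alpha}-u|$ whenever $\mathrm{Im}\,u\le0$. Hence $\int\log|\zeta-b|\,dP_a=\log|qa-b|$ for $b\ge0$. All zeros and poles of $v$ are nonnegative, so $\int\log|v(\zeta)|\,dP_a=\log|v(qa)|$. Apply Jensen's inequality.

(ii) Use $\mathrm{Im}(1-1/v)=|v|^{-2}\,\mathrm{Im}\,v$ in (A.1) and (A.2), and divide by $\mathrm{Im}\,\zeta$:
$$|v(\zeta)|^{-2}\Big(\frac{\rho_0}{s^2}+\sum_i\frac{\nu_i}{|a_i-\zeta|^2}\Big)=\sum_l\frac{\sigma_lb_l}{|b_l-\zeta|^2}.$$
Drop the term in $\rho_0$, multiply by $G(s)\sin\alpha/\pi$, and integrate.

(iii) If $s<0$, then $\mathrm{Re}\,v(\zeta)\ge1$. If $s>0$, then $v(\zeta)-1$ lies in the cone of arguments $[0,\pi-\alpha]$. In both cases $|v(\zeta)|\ge\sin\alpha$. Also $|v(\zeta)|\ge|\mathrm{Im}\,v(\zeta)|\ge\rho_0\sin\alpha/|s|$. Thus $|v(\zeta)|^{-2}\le Ch^{-2}s^2/(s^2+\rho_0^2)$. Finally,
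$$\int\frac{s^2}{s^2+\rho_0^2}\,dP_a=\mathrm{Re}\,\frac{ae^{\mathrm i\alpha}}{ae^{\mathrm i\alpha}+\mathrm i\rho_0}\le\min(1,a/\rho_0).\qquad\square$$

### A.2. The normalizing constant

Let $\beta_j:=(2\pi e/j)^{j/2}$, with $\beta_0:=1$, and define
$$B_t:=\begin{cases}\dfrac{\beta_t}{\beta_k}\displaystyle\prod_{j\le p}a_j^{1/2}&\text{if }t\ge p,\\[3mm] \beta_t\beta_k\,\varepsilon_t^{k/2}\displaystyle\prod_{j\le t}\frac{|qa_j-\varepsilon|}{(\ell_j+\varepsilon_t)^{1/2}}&\text{if }t<p.\end{cases}$$
Put $\Lambda_t:=\log[3p(1+\ell_1/\varepsilon)]$, and note that $\log(1/h)\le\Lambda_t\le\Lambda$.

**Proposition A.1.** *Let $T_G(x):=\exp\{\frac12\int\log G\,d\Pi-\frac t2\int(G-1)\,d\Pi_x\}$. Then*
$$\int g_t(x)T_G(x)\,dx\le B_t\exp\{C(ph+\Lambda_t^3/h)\}.$$
*In particular, this bound holds for $Z_t$.*

*Proof.* **Step 1: domination by normal densities.** For $i\le m$, set $\gamma_i:=(\ell_i+\varepsilon_t)D(a_i)/a_i^2$, and let $\rho:=\varepsilon_t\omega$. Let $N_x$ be the centered normal density with precision $t\gamma_i$ along $u_i$ for $i\le m$, and precision $k/\rho$ along $u_i$ for $i>m$. These precisions depend on $x$. We claim that
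$$g_t(x)T_G(x)\le B_t\,e^{Cph}\,\omega^{-1/2}N_x(x). \tag{A.3}$$

Suppose first that $t\ge p$, so that $\gamma_i=D(a_i)/a_i$. By Lemma A.1(i) and (ii),
$$\frac{g_tT_G}{B_t}\le\omega^{-1/2}\Big(\frac t{k\omega}\Big)^{k/2}e^{-p/2}\,e^{(t-t/\omega)/2}\,N_x(x).$$
The inequality $(u/k)^{k/2}\le e^{(u-k)/2}$ with $u=t/\omega$ gives (A.3). For $k=0$, the power is read as one.

Now suppose that $t<p$. Then
$$\rho=\varepsilon_t+\sum_{i\le p}\frac{\varepsilon_ty_i^2}{\ell_i+\varepsilon_t}\le\rho_0,\qquad \sum_{i\le m}\gamma_iy_i^2=\sum_{i\le m}\frac{\nu_iD(a_i)}{a_i}+\sum_{i\le m}\frac{\varepsilon_ty_i^2D(a_i)}{a_i^2}.$$
In the last sum, the indices with $\ell_i\ge\varepsilon_t/h$ contribute at most $2h$, by (ii). Over the other indices, $\sum y_i^2\le2\rho/h$, and $D(a_i)/a_i^2\le C/(h^2\varepsilon\rho)$ by (iii). They contribute at most $C\varepsilon_t/(\varepsilon h^3)=Ch$. Hence $\sum\gamma_iy_i^2\le\int G\,d\Pi_x+Ch$.

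Since $|w(qa_j)|^{-1}=|qa_j-\varepsilon|/(a_j|v(qa_j)|)$, part (i) now yields
$$\frac{g_tT_G}{B_t}\le e^{Cth}\,\omega^{-1/2}\Big(\frac k{2\pi\rho}\Big)^{k/2}e^{-k/2}\prod_{i\le m}\Big(\frac{t\gamma_i}{2\pi}\Big)^{1/2}e^{-t\gamma_iy_i^2/2}.$$
As $\sum_{i>m}y_i^2\le\rho$, this proves (A.3).

**Step 2: counting the normal densities.** For $j=0,1,\dots$, consider the shell $S_j:=\{x:e^j\le\omega<e^{j+1}\}$. On it, $|x|^2\le e^{j+1}(\ell_1+\varepsilon)$. For $a\ge\varepsilon$ we have $|v(qa)|\le2+2|x|^2/(\varepsilon\sin h)$. Parts (i) and (iii) therefore give $|\log D(a)|\le C(\Lambda_t+j)$.

Fix $a_0\ge\varepsilon$. For complex $u$ with $|u|\le h/20$,
$$|a_0e^u-a_0|\le\tfrac19a_0\sin\alpha\le\tfrac19|\zeta-a_0|.$$
The kernel $a/[(\zeta-a)(\bar\zeta-a)]$ is holomorphic in $a$. It follows that $D(a_0e^u)/D(a_0)$ extends holomorphically to this disk, with modulus at most $2$, and that it is at least $1/2$ for real $u$.

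Its Taylor coefficients in the variable $20u/h$ are thus bounded by $2$. To determine $\log D(a_0e^u)$ within $1/p$ for all real $|u|\le h/40$, it suffices to specify $C\log(3p)$ of these coefficients, and $\log D(a_0)$, each within $1/(Cp)$.

At most $C\Lambda_t/h$ such intervals cover $[\log\varepsilon,\log a_1]$. Specifying $\log\omega$ within $1/p$ takes $p+1$ values. So there is a finite set $\mathcal N_j$ of precision vectors, with
$$\log|\mathcal N_j|\le C(\Lambda_t/h)\big[\Lambda_t^2+\log(1+j)\big],$$
such that for each $x\in S_j$ the precisions of $N_x$ lie between those of some member of $\mathcal N_j$ and $e^{2/p}$ times those. Then $N_x$ is everywhere at most $e$ times the corresponding normal density. Consequently,
$$\int\omega^{-1/2}N_x(x)\,dx\le\sum_{j\ge0}e^{1-j/2}|\mathcal N_j|\le e^{C\Lambda_t^3/h},$$
where we used $\sum_je^{-j/2}(1+j)^r\le(Cr)^r$ for $r\ge1$. □

### A.3. Telescoping

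Define the smoothed energy of the first $t$ observations by
$$\Psi_t:=\frac12\sum_{i,j\le m}\log|a_i-qa_j|+\frac k2\sum_{j\le m}\log(\ell_j+\varepsilon_t),\qquad\Psi_0=0.$$
Let $V_j:=\prod_{i\le j}\pi^{i/2}/\Gamma(i/2)$ and $c_{n,p}:=V_nV_p/V_{|n-p|}$.

**Lemma A.2.** *For every $X$, we have $-\log f(X)\le\Psi_n+\log c_{n,p}+Cn(ph+\Lambda^3/h)$.*

*Proof.* Take $x=x_{t+1}$. Let $a_j^+$, for $j\le\min(t+1,p)$, be the shifted eigenvalues at time $t+1$, and put
$$W(z):=\prod_j(z-a_j^+)\Big/\prod_{j\le m}(z-a_j).$$
By the matrix determinant lemma, $W=w$ if $t\ge p$. If $t<p$, then
$$W(z)=(z-\varepsilon)w(z)=z-\varepsilon-|x|^2+\sum_{i\le m}\frac{\ell_iy_i^2}{a_i-z}.$$
Because $|a-qb|=|b-qa|$ for real $a,b$, the first term of $\Psi_t$ increases by
$$\sum_{j\le m}\log|W(qa_j)|+\frac E2,\qquad\text{where}\quad E:=\sum_j\log|W(qa_j^+)|-\sum_{j\le m}\log|W(qa_j)|.$$
If $t\ge p$, the second term of $\Psi_t$ increases by $\frac{k+1}2\log\omega+\frac12\sum_j\log a_j$. If $t<p$, it increases by $\frac{k-1}2\log\rho-\frac12\sum_{j\le m}\log(\ell_j+\varepsilon_t)$, since $\rho=-W(\varepsilon-\varepsilon_t)$. The change in $\varepsilon_t$ at time $p$ has no effect, because $k=0$ at that time. Comparing with the definitions of $g_t$ and $B_t$ gives
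$$-\log\frac{g_t(x)}{B_t}=\Psi_{t+1}-\Psi_t-\frac E2+\begin{cases}\log(\beta_t/\beta_k)&\text{if }t\ge p,\\ \log(\beta_t\beta_k)+\frac12\log(\varepsilon_t\omega^2)&\text{if }t<p.\end{cases}$$

The function $W$ has nonnegative imaginary part on the upper half-plane. The Schwarz–Pick inequality gives $|dW/dz|\le|W(z)|/\mathrm{Im}\,z$. Hence $\log|W(qa)|$ is Lipschitz in $\log a$, with constant $1/\sin h$.

The old and new eigenvalues interlace within $[\varepsilon,\varepsilon+\|X\|^2]$. Pairing them shows that $E\ge-\Lambda/\sin h$ if $t\ge p$. If $t<p$, the smallest new eigenvalue is unpaired, and it contributes at least $\log(\varepsilon\sin h)$ because $\mathrm{Im}\,W(z)\ge\mathrm{Im}\,z$. Since $\varepsilon_t\le\varepsilon$ and $\log\omega\le C\Lambda$, we obtain
$$-\log\frac{g_t(x)}{B_t}\le\Psi_{t+1}-\Psi_t+\log\beta_t\pm\log\beta_k+\frac{C\Lambda}h,$$
with the plus sign when $t<p$.

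By Stirling's formula, the terms $\log\beta_t\pm\log\beta_k$ sum over $t<n$ to $\log c_{n,p}+O(n\Lambda)$. Add the bound on $\log(Z_t/B_t)$ from Proposition A.1. □

### A.4. No benchmark beats the energy

**Lemma A.3.** *For every benchmark $P$ and every $X$, we have $\Psi_n+\log c_{n,p}\le-\log P(X)+Cn(ph+\Lambda)$.*

*Proof.* Take $t=n$, so that $m(m+k)=np$. For $b\in[0,\infty)^m$, write $\psi(b)$ for the value of $\psi$ at $\mathsf{Diag}(b,0)$. The Jacobian of the singular value decomposition (Muirhead, 1982, Section 3.2) shows that
$$\varpi(b):=\frac{c_{n,p}}{m!}\,e^{\psi(b)}\prod_{i<j}|b_i-b_j|\prod_ib_i^{(k-1)/2}$$
is a probability density on $(0,\infty)^m$.

Let $\eta_1,\dots,\eta_m$ be independent Cauchy variables with location $1$ and scale $h$. Let $\xi_i:=\eta_i$ if $|\eta_i-1|\le1/2$; otherwise draw $\xi_i$ independently and uniformly from $[1/2,3/2]$. Then $\mathbb E\xi_i=1$, the density of $\xi_i$ is at most $2/h$, and $|\mathbb E\log\xi_i|\le C\,\mathbb E(\xi_i-1)^2\le Ch$.

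For $a,b>0$, the stability of the Cauchy law gives
$$\mathbb E\log|a\eta_1-b\eta_2|=\tfrac12\log\big[(a-b)^2+h^2(a+b)^2\big]\ge\log|a-qb|.$$
Replacing $\eta$ by $\xi$ lowers the left side by at most $Ch$. To see this, scale so that $\max(a,b)=1$. The event that a variable is redrawn has probability at most $Ch$, and its contribution to $\mathbb E\log(|\eta_1|+|\eta_2|)$ is at most $Ch$. Conditionally on that event, the mean of $\log|a\xi_1-b\xi_2|$ is at least $-C$. Indeed, if $\min(a,b)\le1/6$, then $|a\xi_1-b\xi_2|\ge1/4$. Otherwise, an independent uniform variable appears with a coefficient of at least $1/6$.

Now put $b_i:=a_i\xi_i$. The joint density of $b$ is at most $\prod_i2/(ha_i)$. Nonnegativity of the Kullback–Leibler divergence therefore gives
$$\mathbb E\log\varpi(b)\le\sum_i\log\frac2{ha_i}.$$
Definition 2.2 and Jensen's inequality give $\mathbb E\psi(b)\ge\psi(a)\ge\log P(X)-m/2$. Combining these facts,
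$$\log P(X)+\log c_{n,p}+\sum_{i<j}\log|a_i-qa_j|+\frac{k+1}2\sum_i\log a_i\le Cn(ph+\Lambda).$$
The two sums together are at least $\Psi_n$, because $|1-q|\le1$ and $\varepsilon_n\le\varepsilon$. □

Lemmas A.2 and A.3 prove Theorem 3.1.

## Appendix B. Proof of Corollary 3.1

(a) Let $L:=3np\tau/\varepsilon$ and $T:=\|X\|^2/\tau$, so that $\Lambda\le\log L+\log(1+T)$. Apply Theorem 3.1 with the benchmark $\varphi_{2\tau I}$. The regret at $X$ is then at most
$$\frac{np}2\log\frac{2\tau}\varepsilon-\frac T4+Cnp\Lambda^3\le CL^2+CL\sqrt T-\frac T4.$$
This is negative once $T$ exceeds an absolute multiple of $L^2$, whereas $\mathcal R_n(\mathcal K)\ge0$. For smaller $T$, we have $\Lambda\le C\log L$, and we apply Theorem 3.1 with $P_{\mathcal K}$.

(b) Let $P$ be the Haar average of $\varphi_{O\Sigma O'}$. Both $P$ and $Q$ are invariant, so
$$\mathbb E_\Sigma\log(P/Q)=\mathbb E_P\log(P/Q)\ge0.$$
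Take expectations in (3.1), and use the concavity of $u\mapsto\log^3(e^2+u)$. □

## Appendix C. Proof of Theorem 4.1

Constants may now depend on $c,\tau_-,\tau_+$. Let $\widehat F$ be the empirical distribution of the eigenvalues $\lambda_i$ of $X'X/n$. Put
$$V(x):=\min_{\tau_-\le\tau\le\tau_+}\Big(\frac x\tau+\log\tau\Big).$$
Then $\sup_{\mathcal K}\varphi_\Sigma=(2\pi)^{-np/2}\exp\{-\frac n2\sum_iV(\lambda_i)\}$.

The fixed forecast $\varphi_{\tau_+I}$ has worst-case regret $\frac{np}2\log(\tau_+/\tau_-)$. In the other direction, Jensen's inequality under $\varphi_{\tau_-I}$ gives
$$\mathcal R_n(\mathcal K)\ge\frac n2\,\mathbb E\sum_i\big[\lambda_i/\tau_-+\log\tau_--V(\lambda_i)\big].$$
The summand is nonnegative, and it is positive above $\tau_-$, where the limiting spectrum has mass. So $\mathcal R_n(\mathcal K)\asymp np$, and (c) follows from Corollary 3.1.

**Step 1: the least favorable spectrum.** Under $P_{\mathcal K}$, the eigenvalues have density proportional to
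$$\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{(n-p-1)/2}e^{-nV(\lambda_i)/2}.$$
For such ensembles, with $V$ continuous and of linear growth, $\widehat F$ converges in probability to the unique probability measure $\mu$ minimizing
$$\int\big[V(x)-(1-c)\log x\big]\,d\mu(x)-c\iint\log|x-y|\,d\mu(x)\,d\mu(y);$$
see Hiai and Petz (2000, Section 5.5). This measure has compact support in $(0,\infty)$, and
$$V(x)-(1-c)\log x-2c\int\log|x-y|\,d\mu(y) \tag{C.1}$$
is constant on the support, outside a set of capacity zero (Saff and Totik, 1997, Theorem I.1.3).

**Step 2: $\mu$ is not a limiting sample spectrum.** Suppose that $\mu$ is the Marčenko–Pastur image $F_{c,H}$ of some $H$ with compact support in $(0,\infty)$. By Silverstein and Choi (1995), the function $R(z):=\int y(y-z)^{-1}d\mu(y)$ then extends continuously to the closed upper half-plane. It is analytic at every point where the density of $\mu$ is positive. Differentiating (C.1) at those points, and using continuity, gives
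$$x\,\frac{dV}{dx}(x)=1+c-2c\,\mathrm{Re}\,R(x)\qquad\text{on }\mathsf{Supp}(\mu). \tag{C.2}$$
The left side equals $x/\tau_-$ below $\tau_-$, equals $1$ on $[\tau_-,\tau_+]$, and equals $x/\tau_+$ above $\tau_+$. So $\mathrm{Re}\,R$ is Lipschitz and nonincreasing on the support.

Across a gap in the support, $R$ would increase strictly. The support is therefore an interval. At its left endpoint $R\ge1$, and at its right endpoint $R\le0$. By (C.2), both $\tau_-$ and $\tau_+$ are interior points.

The left side of (C.2) has a kink at $\tau_-$. Hence the density vanishes there, and $R(\tau_-)$ is real. Consider
$$J(z):=\frac{R(z)-R(\tau_-)}{z-\tau_-}.$$
On $\mathbb R\setminus\{\tau_-\}$, its real part is bounded, and it is nonpositive near $\tau_-$. Moreover, $J(z)=o(1/|z-\tau_-|)$ at $\tau_-$, and $J\to0$ at infinity. By the Phragmén–Lindelöf principle, $\mathrm{Re}\,J$ is the Poisson integral of its boundary values. It follows that $\limsup_{\eta\downarrow0}\mathrm{Re}\,J(\tau_-+\mathrm i\eta)\le0$. But
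$$\mathrm{Re}\,J(\tau_-+\mathrm i\eta)=\int\frac{y\,d\mu(y)}{(y-\tau_-)^2+\eta^2}$$
is positive and increases as $\eta\downarrow0$. This is a contradiction.

**Step 3: every normal law avoids $\mu$.** We claim that there are a weak neighborhood $\mathcal U$ of $\mu$ and a $\delta_0>0$ such that
$$\sup_\Sigma\mathbb P_\Sigma(\widehat F\in\mathcal U)\le e^{-\delta_0np}\qquad\text{for all large }n.$$
Otherwise, along a subsequence, there are matrices $\Sigma_n$ and neighborhoods $\mathcal U_n$ shrinking to $\mu$ with $\mathbb P_{\Sigma_n}(\widehat F\in\mathcal U_n)\ge e^{-o(n^2)}$.

Write $X=Z\Sigma_n^{1/2}$ with $Z$ standard Gaussian. By Gaussian concentration, with probability tending to one, $Z$ is within Frobenius distance $o(n)$ of a matrix for which $\widehat F\in\mathcal U_n$. Split the difference into a part of rank $o(n)$ and a part of operator norm $o(\sqrt n)$.

The first part changes the distribution function $\widehat F$ uniformly by $o(1)$. The second changes every sample eigenvalue by a factor $1+o(1)$, because the singular values of $Z/\sqrt n$ are bounded away from zero and infinity. So $\widehat F\to\mu$ in probability.

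The same singular value bounds show that ordered sample and population eigenvalues differ by bounded factors. Hence a subsequence of the population spectra converges to some $H$ with compact support in $(0,\infty)$. Silverstein (1995) gives $\mu=F_{c,H}$, contradicting Step 2.

**Step 4: conclusion.** The event $\{\widehat F\in\mathcal U\}$ has probability at least $1/2$ under $P_{\mathcal K}$, and at most $e^{-\delta_0np}$ under any mixture $Q$. Therefore
$$\mathrm{Reg}_n(Q,\mathcal K)=\mathcal R_n(\mathcal K)+\sup_X\log\frac{P_{\mathcal K}(X)}{Q(X)}\ge\mathcal R_n(\mathcal K)+\delta_0np-\log2,$$
which proves (a).

For (b), suppose that after some history a forecast has an eigenvalue below $\tau_+$. Take the latest time at which this can occur. Send the next observation to infinity along that eigenvector, and set all later observations to zero. The regret against $\tau_+I$ diverges.

So finite regret requires every forecast covariance to dominate $\tau_+I$. The regret at $X=0$ is then at least $\frac{np}2\log(\tau_+/\tau_-)$. This is the worst-case regret of the point prior at $\tau_+I$, to which (a) applies. □

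## Appendix D. Proof of Theorem 5.1

Here $t=n$, and constants may depend on the quantities in Assumption 5.1. Write $\varphi$ for the $N(0,\widehat\Sigma^{\mathrm{QIS}})$ density. Define
$$\mu_x:=\frac1n\sum_{i\le p}y_i^2\,\delta_{\lambda_i},\qquad w_x(z):=w(\varepsilon+nz)=1+\int\frac{d\mu_x(\lambda)}{\lambda-z}.$$
All the measures $\mu_x$ live on one compact set, in which zero is either absent or isolated.

Let $w_*:=1/(1-\Theta)$ and $d(\lambda):=\lambda|w_*(\lambda)|^2$ for $\lambda>0$. If $c>1$, also let $d(0)^{-1}:=(c-1)\int\lambda^{-1}dF$. Stieltjes inversion gives
$$w_*(z)=1+\int\frac{d\mu_*(\lambda)}{\lambda-z},\qquad \mu_*:=d\cdot\big[F+(c-1)_+\delta_0\big].$$
By (5.1) and Assumption 5.1, $\max_i|\widehat d_i-d(\lambda_i)|\to0$. Hence $\mu_x\to\mu_*$ weakly, in probability under $\varphi$.

**Step 1: $g_n/B_n$ matches $\varphi$ near $\mu_*$.** Take any deterministic sequence $x$ with $\mu_x\to\mu_*$. By interlacing,
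$$\log w_x(z)=\int\frac{\chi_x(s)}{s-z}\,ds,$$
where $\chi_x$ is the indicator of the intervals between the old and the updated eigenvalues. These indicators have uniformly bounded support. They converge weak-$*$ to a bounded function $\chi_*$ that represents $\log w_*$ in the same way.

Put $z_j:=(qa_j-\varepsilon)/n$. For $s>0$,
$$\frac1n\sum_{j\le m}\frac1{s-z_j}=\frac{m/n-\Theta_n(\tilde s)}{q\tilde s},\qquad\text{where}\quad\tilde s:=\bar q\Big(s+\frac\varepsilon n\Big)-\frac\varepsilon n.$$
This converges uniformly on bounded subsets of $[0,\infty)$. Away from zero, use Assumption 5.1(d) and conjugation; near zero, use (b). Integrating against $\chi_x-\chi_*$ and using the continuity of $w_*$ yields
$$\sum_{j\le m}\log|w(qa_j)|=\sum_{j\le m}\log|w_*(z_j)|+o(n)=\frac12\sum_{j\le m}\log\frac{d(\lambda_j)}{\lambda_j}+o(n).$$

If $c<1$, then $\omega\to w_*(0)=1/(1-c)$. If $c>1$, then $\varepsilon_n\omega/k\to d(0)$. In either case, substituting into the definitions of $g_n$ and $B_n$ gives
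$$-\log\frac{g_n(x)}{B_n}=\frac12\sum_{i\le p}\log\big[2\pi e\,d(\lambda_i)\big]+o(n)=-\log\varphi(x)+o(n).$$
The last step uses $\int d(\lambda)^{-1}\,d\mu_*(\lambda)=c$.

Thus for every $\eta>0$ there is a neighborhood $\mathcal U$ of $\mu_*$ such that $|\log(g_n/(B_n\varphi))|\le\eta n$ on $\{\mu_x\in\mathcal U\}$, for all large $n$. This set has $\varphi$-probability tending to one, so $Z_n\ge B_ne^{-o(n)}$. Proposition A.1 gives the reverse bound. Therefore
$$Z_n=B_ne^{o(n)}\qquad\text{and}\qquad\log(f_n/\varphi)\le2\eta n\quad\text{on }\{\mu_x\in\mathcal U\}. \tag{D.1}$$

**Step 2: $f_n$ concentrates near $\mu_*$.** Let $\phi$ be a real function with $|\phi|\le1$, and let $|\vartheta|\le1/2$. Proposition A.1 with $G=1+\vartheta\phi$, together with (D.1), gives
$$\mathbb E_{f_n}\exp\Big\{\frac\vartheta2\Big(\int\phi\,d\Pi-n\int\phi\,d\Pi_x\Big)\Big\}\le e^{\vartheta^2n/2+o(n)}.$$
So any fixed deviation between $\int\phi\,d\Pi_x$ and $n^{-1}\int\phi\,d\Pi$ has exponentially small probability.

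Fix $z$ in the upper half-plane, and apply this to multiples of the real and imaginary parts of $\phi(s)=s/(s-\varepsilon-nz)$. Since $h\to0$, we have $\int\phi\,dP_a-\phi(a)\to0$ uniformly in $a>0$. By (A.2), $1-1/v(\varepsilon+nz)$ is therefore close to $\Theta(z)$. Thus $w_x(z)$ is close to $w_*(z)$.

Closeness at finitely many points $z$ forces $\mu_x\in\mathcal U$. Hence $\mathbb P_{f_n}(\mu_x\notin\mathcal U)\le e^{-\delta_1n}$ for some $\delta_1>0$ and all large $n$.

**Step 3: tails.** As in Lemma A.1(iii), $|w(qa_j)|\ge\max\{\sin h,\ h|x|^2/(Cn)\}$. Also $\omega\ge1+|x|^2/(Cn)$ and $Z_n\ge n^{-Cn}$. It follows that
$$f_n(x)\le n^{Cn}(1+|x|^2)^{-(n+p+1)/2}\qquad\text{and}\qquad\log(f_n/\varphi)\le Cn\log n+C|x|^2.$$
For a large constant $r$, the region $|x|>n^r$ contributes at most $o(1)$ to the divergence. By Step 2, so does the rest of $\{\mu_x\notin\mathcal U\}$. Now (D.1) gives $\mathrm{KL}(f_n\|\varphi)\le2\eta n+o(1)$, and $\eta$ is arbitrary.

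Finally, $f_n$ is even, and the normal law maximizes entropy for a given covariance matrix. Hence
$$\mathrm{KL}(f_n\|\varphi)\ge\tfrac12\big[\mathsf{Tr}(M)-\log\det M-p\big]\ge0.\qquad\square$$

## References

Bai, Z.D. and Yin, Y.Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* **21** 1275–1294.

Bodnar, T., Derumigny, A. and Parolya, N. (2026). Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.

Bun, J., Bouchaud, J.-P. and Potters, M. (2017). Cleaning large correlation matrices: Tools from random matrix theory. *Phys. Rep.* **666** 1–109.

Donoghue, W.F. (1965). On the perturbation of spectra. *Comm. Pure Appl. Math.* **18** 559–579.

Grünwald, P.D. (2007). *The Minimum Description Length Principle*. MIT Press.

Hiai, F. and Petz, D. (2000). *The Semicircle Law, Free Random Variables and Entropy*. Amer. Math. Soc.

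Kotłowski, W., Grünwald, P. and de Rooij, S. (2010). Following the flattened leader. In *Proc. 23rd Conference on Learning Theory*.

Krichevsky, R.E. and Trofimov, V.K. (1981). The performance of universal encoding. *IEEE Trans. Inform. Theory* **27** 199–207.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* **151** 233–264.

Ledoit, O. and Wolf, M. (2018). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. *Bernoulli* **24** 3791–3832.

Ledoit, O. and Wolf, M. (2020). Analytical nonlinear shrinkage of large-dimensional covariance matrices. *Ann. Statist.* **48** 3043–3065.

Ledoit, O. and Wolf, M. (2022). Quadratic shrinkage for large covariance matrices. *Bernoulli* **28** 1519–1547.

Maillard, A., Krzakala, F., Mézard, M. and Zdeborová, L. (2022). Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising. *J. Stat. Mech.* 083301.

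Muirhead, R.J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Orlitsky, A., Santhanam, N.P. and Zhang, J. (2003). Always Good Turing: Asymptotically optimal probability estimation. *Science* **302** 427–431.

Saff, E.B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Shtarkov, Y.M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* **23** 175–186.

Silverstein, J.W. (1995). Strong convergence of the empirical distribution of eigenvalues of large-dimensional random matrices. *J. Multivariate Anal.* **55** 331–339.

Silverstein, J.W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large-dimensional random matrices. *J. Multivariate Anal.* **54** 295–309.

Stein, C. (1975). Estimation of a covariance matrix. Rietz lecture, 39th Annual Meeting IMS, Atlanta.

Stein, C. (1986). Lectures on the theory of estimation of many parameters. *J. Math. Sci.* **34** 1373–1403.

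Takeuchi, J. and Barron, A.R. (1998). Asymptotically minimax regret by Bayes mixtures. In *Proc. IEEE International Symposium on Information Theory*.

Voiculescu, D. (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. *Comm. Math. Phys.* **155** 71–92.

Xie, Q. and Barron, A.R. (2000). Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Trans. Inform. Theory* **46** 431–445.

Xie, R. and Johnstone, I.M. (2026). Nonparametric shrinkage estimation of high-dimensional variance component matrices. arXiv:2610.33431.
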